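\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\title{\bf Population Monotonicity in Stochastic Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic matching game, the players are the vertices of a graph, the edges carry independent nonnegative random weights of finite mean, and a coalition earns the expected maximum weight of a matching among its members.
With deterministic weights, a population monotonic allocation scheme exists only when every component is a double-star.
We ask how much uncertainty removes this restriction.
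We prove that a scheme exists, on every graph and for all weight distributions, whenever the expected number of positive-weight edges at each vertex is at most $1/2$.
The constant $1/2$ is best possible.
We also give a necessary and sufficient condition for double-star trees, and for complete bipartite graphs with identically distributed weights.

\medskip
\noindent\textbf{JEL Classification:} C71, C78.
\end{abstract}

\section{Introduction}

Matching games model markets in which profit is created by pairs and can be transferred freely.
The players are the vertices of an edge-weighted graph, and each coalition earns the weight of its best matching.
A customary illustration is a tennis club preparing for a doubles tournament, where the weight of an edge is the prize money of the corresponding team \cite{EK01,XF21}.
People usually join a club, however, before they know with whom they can play.
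Compatibility is discovered later, and only then are the teams chosen.
The profit that matters when the club is formed is thus an \emph{expected} maximum matching weight.
When the edge weights are independent, we call the resulting game a \emph{stochastic matching game}.

The basic stability requirement for sharing a profit is the core.
Shapley and Shubik \cite{SS71} prove that a matching game on a bipartite graph has a nonempty core, and Deng et al.\ \cite{DIN99} determine when this holds on a general graph.
Sprumont \cite{Spru90} introduces a stronger requirement.
A population monotonic allocation scheme divides the profit of every coalition so that no member loses from the arrival of a newcomer.

For deterministic matching games this requirement is very restrictive.
Sprumont \cite{Spru90} observes that it fails for two buyers and two sellers as soon as all four trades are profitable.
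Immorlica et al.\ \cite{IMM08} rule out constant-factor approximations.
Xiao and Fang \cite{XF21} prove that a scheme exists exactly when each component is a double-star whose centers form a dominant pair.
Solymosi \cite{Soly22} obtains the bipartite case independently, and shows that if one core allocation extends to a scheme in that case, then all do.
In particular, an induced path on five vertices excludes a scheme whatever its weights are.

Uncertainty is known to help the core.
Bachrach et al.\ \cite{BMFT11} show that independent failures of players can make an empty core nonempty, and Bachrach, Kash and Shah \cite{BKS12} show that such failures preserve total balancedness and convexity.
Calvo et al.\ \cite{CLN99} study values of games with random communication links.
Sanit\`a and Verberk \cite{SV25} minimize the expected change of a core allocation in a bipartite matching game whose player set changes at random.
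To our knowledge, whether uncertainty can make matching games population monotonic has not been asked.

We show that it can, and we determine how much is needed in terms of expected degrees.
If each player expects at most $1/2$ edges of positive weight, then the stochastic matching game is population monotonic, and no larger constant has this property (Theorem~\ref{thm:main}).
The graph is arbitrary, and the positive weights need only have finite means.
In particular, every weighted graph of maximum degree $\Delta$ yields a population monotonic game once each edge is available independently with probability at most $1/(2\Delta)$.
The order $1/\Delta$ cannot be improved.
We also extend the dominant pairs of \cite{XF21} to random weights.
The extended condition is necessary on triangle-free graphs.
It is sufficient on double-star trees, and on complete bipartite graphs with identically distributed weights (Theorem~\ref{thm:exact}).

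The usual constructions do not give these results.
One cannot average schemes of the realized games, since these need not exist.
Nor does convexity or the Shapley value help.
On a path with two unit-weight edges, each available with probability $p>0$, the Shapley value of one end drops from $p/2$ to $p/2-p^2/3$ when the other end arrives.
Instead, we make each realized game population monotonic by attaching subsidies and taxes to its edges and odd paths.
We then show that, in expectation, the taxes pay for the subsidies.

Section~\ref{sec:prelim} fixes the model and the notation.
Section~\ref{sec:PM} contains the results and their proofs.
Section~\ref{sec:discussion} lists the questions that remain open.

\section{Preliminaries}
\label{sec:prelim}

A \emph{cooperative game} is a pair $(N,\gamma)$, where $N$ is a finite set and $\gamma:2^N\to\mathbb{R}$ satisfies $\gamma(\emptyset)=0$.
A \emph{population monotonic allocation scheme} (\emph{PMAS}) is a family of numbers $x_{S,i}$, for $i\in S\subseteq N$, with the following properties:
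\begin{enumerate}
\item[\textendash] \emph{efficiency}: $\sum_{i\in S}x_{S,i}=\gamma(S)$ for every nonempty $S\subseteq N$;
\item[\textendash] \emph{monotonicity}: $x_{S,i}\le x_{T,i}$ whenever $i\in S\subseteq T\subseteq N$.
\end{enumerate}
A game with a PMAS is \emph{population monotonic}.

Let $G=(V,E)$ be a finite simple graph.
We write $\delta(v)$ for the set of edges at $v$, and $E[S]$ for the set of edges with both ends in $S$.
Paths have no repeated vertices and are often identified with their edge sets.
The \emph{length} of a path is its number of edges.
Let $\PP$ be the set of undirected paths of $G$ whose length is odd and at least $3$.
For $P,F\subseteq E$, let $\chi_P(F)=1$ if $P\subseteq F$ and $\chi_P(F)=0$ otherwise.
We abbreviate $\chi_{\{e\}}$ to $\chi_e$ and $\max\{t,0\}$ to $t^+$.

Given weights $w:E\to[0,\infty)$, let $w(F)=\sum_{e\in F}w_e$, and let $\nu(F)$ be the maximum weight of a matching contained in $F$.
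The edges of $H=\{e:w_e>0\}$ are \emph{realized}.

Suppose that the weights are independent random variables with finite means.
The \emph{stochastic matching game} $\Gamma_G=(V,\gamma)$ is given by
\[
\gamma(S)=\Ex\,\nu(E[S]).
\]
Put $p_e=\Pr(w_e>0)$.
Edges with $p_e=0$ can be deleted, so we assume that there are none.
The \emph{expected degree} of $v$ is $\sum_{e\in\delta(v)}p_e$.

It is convenient to add edges, rather than players, one at a time.
Call a function $h:2^E\to\mathbb{R}$ \emph{shareable} if $h=\sum_{v\in V}h_v$, where each $h_v$ is nondecreasing under inclusion and $h_v(F)=0$ whenever $F\cap\delta(v)=\emptyset$.
In that case $x_{S,v}=h_v(E[S])$ is a PMAS of the game $S\mapsto h(E[S])$.
This is an edge version of Sprumont's decomposition into monotonic games with a veto player \cite{Spru90}; compare the link monotonic schemes of Slikker \cite{Slik05}.
Nonnegative combinations of shareable functions are shareable.
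So is $\chi_P$ for any nonempty $P\subseteq E$, since it can be given to a vertex covered by $P$.

\section{Restoring population monotonicity}
\label{sec:PM}

Subsection~\ref{subsec:structures} reduces the construction of a PMAS to one inequality per edge.
Subsection~\ref{subsec:estimates} estimates the terms of this inequality, and Subsection~\ref{subsec:forbidden} gives an obstruction.
We combine these in Subsection~\ref{subsec:threshold} to obtain the threshold.
Subsection~\ref{subsec:exact} settles two classes of games completely.

\subsection{Fundamental structures}
\label{subsec:structures}

The structures that matter are paths of odd length.
Our first lemma allows a subsidy on a path to be replaced by subsidies on its edges.

\begin{lemma}[Path-property]
\label{lem:path}
For every path $P$ of positive length, $\sum_{e\in P}\chi_e-\chi_P$ is shareable.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_L$ be the edges of $P$ in order, and put $Q_i=\{e_1,\dots,e_i\}$.
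Then
\[
\sum_{e\in P}\chi_e-\chi_P=\sum_{i=1}^{L-1}\bigl(\chi_{Q_i}+\chi_{e_{i+1}}-\chi_{Q_{i+1}}\bigr).
\]
The $i$th summand is the indicator of ``$Q_i\subseteq F$ or $e_{i+1}\in F$''.
It is nondecreasing, and it vanishes unless $F$ has an edge at the common vertex of $e_i$ and $e_{i+1}$.
\end{proof}

For $a,b,c\ge0$, define
\[
\varphi(a,b,c)=\bigl(\min\{a,\,b,\,c,\,a+c-b\}\bigr)^+ .
\]
This function is nondecreasing in $a$ and in $c$, and it vanishes if any argument is zero.

\begin{lemma}[$P_4$-property]
\label{lem:P4}
For $a,b,c\ge0$,
\[
\max\{b,a+c\}=\max\{a,b\}+\max\{b,c\}-b+\varphi(a,b,c).
\]
\end{lemma}

\begin{proof}
By symmetry, let $a\ge c$.
The value of $\varphi(a,b,c)$ is $(a+c-b)^+$ if $b\ge a$, is $c$ if $a>b\ge c$, and is $b$ if $c>b$.
The identity follows in each case.
\end{proof}

Fix the weights $w$.
If $P\in\PP$ has exactly three edges $e_1,e_2,e_3$, in this order, let $\omega(P)=\varphi(w_{e_1},w_{e_2},w_{e_3})$.
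If $P\in\PP$ is longer, let $\omega(P)=\min_{e\in P}w_e$.
In both cases $0\le\omega(P)\le w_e$ for all $e\in P$.

We impose the matching constraints one vertex at a time.
For $F\subseteq E$ and $Z\subseteq V$, call a set of edges \emph{$(F,Z)$-feasible} if it is contained in $F$ and has at most one edge at each vertex of $Z$.
Let $\nu(F,Z)$ be the maximum weight of such a set.
For $v\notin Z$, the loss caused by the constraint at $v$ is
\[
\ell_v(F,Z)=\nu(F,Z)-\nu(F,Z+v).
\]
The next lemma uses the classical exchange along alternating paths to bound how fast this loss grows.

\begin{lemma}[Exchange-property]
\label{lem:exchange}
Let $v\notin Z$, $F\subseteq H$ and $g\in H\setminus F$.
Put $\lambda=\ell_v(F+g,Z)-\ell_v(F,Z)$.
\begin{enumerate}[label=\emph{(\roman*)}]
\item We have $\lambda\le w_g$.
\item If $g\notin\delta(v)$, then $\lambda\le\sum_P\omega(P)$, where the sum is over the paths $P\in\PP$ contained in $F+g$ that start at $v$, end with the edge $g$, and have all inner vertices in $Z$.
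\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\nu(F+g,Z)\le\nu(F,Z)+w_g$ and $\nu(F+g,Z+v)\ge\nu(F,Z+v)$.

For (ii), let $A$ be an optimal $(F+g,Z)$-feasible set and $B$ an optimal $(F,Z+v)$-feasible set.
If $A'$ is $(F,Z)$-feasible and $B'$ is $(F+g,Z+v)$-feasible, then
\begin{equation}
\label{eq:swap}
\lambda\le w(A)+w(B)-w(A')-w(B').
\end{equation}
If $g\notin A$, taking $A'=A$ and $B'=B$ gives $\lambda\le0$.
So assume $g\in A$, and note that $g\notin B$.

In the graph formed by $A\triangle B$, split every vertex outside $Z$ into copies of degree one.
Each component of the split graph is a path or a cycle whose edges alternate between $A$ and $B$.
Let $C$ be the component containing $g$.
Call an end of $C$ \emph{critical} if it is a copy of $v$ and its edge belongs to $A$.
For each critical end, call the part of $C$ from that end up to and including $g$ a \emph{critical path}.

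A critical path begins and ends with edges of $A$, and $g\notin\delta(v)$, so its length is odd and at least $3$.
Its inner vertices lie in $Z$, and its last vertex is not a copy of $v$.
Hence it is also a path in $G$, and it occurs in the sum in (ii).
There are at most two critical paths, and if there are two, their only common edge is $g$.
We distinguish three cases.

Case 1: $\omega(P)\ge w_g$ for some critical path $P$.
Then (ii) follows from (i).

Case 2: some critical path $P$ has exactly three edges $e_1,e_2,g$, and $\omega(P)\ge w_{e_1}+w_g-w_{e_2}$.
The set $A'=A-e_1-g+e_2$ is $(F,Z)$-feasible.
With $B'=B$, inequality \eqref{eq:swap} gives $\lambda\le\omega(P)$.

Case 3: neither of the above holds.
By the definition of $\omega$, each critical path $P$ has an edge other than $g$ of weight at most $\omega(P)$.
Choose one such edge on each critical path, and let $D$ be the possibly empty set of chosen edges.
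Let $C'$ be the edge set of the component of $C-D$ containing $g$, and put
\[
A'=(A\setminus D)\triangle C',\qquad B'=(B\setminus D)\triangle C'.
\]
At a vertex of $Z$, this either exchanges the edges of $A\setminus D$ and $B\setminus D$ or changes nothing.
So both sets respect the constraints at $Z$.
Moreover $g\notin A'$.
The set $C'$ contains no edge of $A$ at $v$, so $B'$ has at most one edge at $v$.
Thus \eqref{eq:swap} applies and gives $\lambda\le w(D)$, which proves (ii).
\end{proof}

Call a vertex \emph{contested} if it has at least two realized edges.
Let $U$ be the set of contested vertices, and let $b_e\in\{0,1,2\}$ be the number of contested ends of an edge $e$.
Fix a linear order on $U$.
If $P\in\PP$ is contained in $H$, then all its inner vertices are contested.
We call an end of such a path \emph{late} if it is contested and comes after all inner vertices of $P$.
We call $P$ \emph{free} if it has length $3$, each inner vertex has exactly two realized edges, and each end is late or uncontested.
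Define
\[
N_P=(\text{number of late ends of }P)-\mathbf{1}\{P\text{ is free}\},
\]
and put $N_P=0$ if $P\not\subseteq H$.

In the following lemma, positive coefficients are subsidies and negative coefficients are taxes.

\begin{lemma}
\label{lem:pointwise}
For all weights $w$ and every order on $U$, the function
\begin{equation}
\label{eq:corrected}
\nu+\sum_{e\in E}(b_e-1)\,w_e\,\chi_e+\sum_{P\in\PP}N_P\,\omega(P)\,\chi_P
\end{equation}
is shareable.
\end{lemma}

\begin{proof}
All functions in this proof depend on $F$ only through $F\cap H$, so we assume $F\subseteq H$.
For $v\in U$, let $Z_v$ be the set of contested vertices that precede $v$.
Since $\nu(F,\emptyset)=w(F)$ and $\nu(F,U)=\nu(F)$, we have
\begin{equation}
\label{eq:telescope}
\nu(F)=w(F)-\sum_{v\in U}\ell_v(F,Z_v).
\end{equation}
Say that a free path is \emph{owned} by the later of its two inner vertices.
Put $h_v=0$ for $v\notin U$.
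For $v\in U$, put
\[
h_v(F)=w(F\cap\delta(v))-\ell_v(F,Z_v)
+\sum_{P:\ v\text{ is a late end of }P}\omega(P)\chi_P(F)
-\sum_{P:\ v\text{ owns }P}\omega(P)\chi_P(F).
\]
By \eqref{eq:telescope}, the sum of all $h_v$ is \eqref{eq:corrected}.
Every term of $h_v(F)$ vanishes if $F\cap\delta(v)=\emptyset$.
It remains to show that $h_v$ is nondecreasing for $v\in U$.

Case 1: $v$ owns no path.
Add an edge $g\in H\setminus F$ to $F$.
If $g\in\delta(v)$, the first term grows by $w_g$, which covers the growth of $\ell_v$ by Lemma~\ref{lem:exchange}(i).
Otherwise, every path $P$ in Lemma~\ref{lem:exchange}(ii), applied with $Z=Z_v$, has $v$ as a late end, and $\chi_P$ changes from $0$ to $1$.
So the third term covers the growth of $\ell_v$.

Case 2: $v$ owns a path $P=v_0v_1v_2v_3$, say with $v=v_2$.
Then $v_1\in Z_v$ and $v_0,v_3\notin Z_v$.
Since $v_1$ is the only neighbor of $v$ in $H$ that lies in $Z_v$, and both $v$ and $v_1$ have degree two in $H$, the vertex $v$ owns no other path.
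Let $a,b,c$ be the values of $w_e\chi_e(F)$ for $e=v_0v_1,v_1v_2,v_2v_3$.
No constraint at $Z_v+v$ involves both an edge of $P$ and a realized edge outside $P$.
Therefore
\[
\ell_v(F,Z_v)=\max\{a,b\}+c-\max\{b,a+c\}.
\]
Also $w(F\cap\delta(v))=b+c$ and $\omega(P)\chi_P(F)=\varphi(a,b,c)$.
By Lemma~\ref{lem:P4}, the first, second and fourth terms of $h_v(F)$ add up to $\max\{b,c\}$.
This is nondecreasing in $F$, and so is the third term.
\end{proof}

Averaging gives a criterion that does not require independence.

\begin{lemma}
\label{lem:criterion}
Let the weights have any joint distribution with finite means, and let the order on $U$ be random.
Suppose that numbers $t_P\ge\bigl(\Ex[N_P\,\omega(P)]\bigr)^+$, for $P\in\PP$, satisfy
\begin{equation}
\label{eq:budget}
\sum_{P\in\PP:\ e\in P}t_P\le\Ex[(1-b_e)w_e]\qquad\text{for every }e\in E.
\end{equation}
Then $\Ex\,\nu$ is shareable, and so the game $S\mapsto\Ex\,\nu(E[S])$ has a PMAS.
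\end{lemma}

\begin{proof}
Taking the expectation of each $h_v$ in the previous proof shows that the expectation of \eqref{eq:corrected} is shareable.
For each $P\in\PP$, add to it the functions
\[
\bigl(t_P-\Ex[N_P\,\omega(P)]\bigr)\chi_P
\qquad\text{and}\qquad
t_P\Bigl(\sum_{e\in P}\chi_e-\chi_P\Bigr).
\]
Both are shareable, the second by Lemma~\ref{lem:path}.
The result is $\Ex\,\nu-\sum_e\sigma_e\chi_e$, where $\sigma_e\ge0$ is the slack in \eqref{eq:budget}.
Adding the shareable function $\sum_e\sigma_e\chi_e$ finishes the proof.
\end{proof}

\subsection{Probabilistic estimates}
\label{subsec:estimates}

In this subsection the weights are independent and every expected degree is at most $1/2$.
Put $r_e=\frac12-p_e$.
At either end of $e$, the probabilities of the other edges sum to at most $r_e$.
For an end $u$ of $e$, define
\[
q_{u,e}=\prod_{f\in\delta(u)-e}(1-p_f),
\qquad
Y_{u,e}=\sum_{f\in\delta(u)-e}p_f\,r_f .
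\]
By independence, the right side of \eqref{eq:budget} for $e=uv$ is
\begin{equation}
\label{eq:tax}
\Ex[(1-b_e)w_e]=(q_{u,e}+q_{v,e}-1)\,\Ex w_e .
\end{equation}
The factor $q_{u,e}+q_{v,e}-1$ can be arbitrarily close to zero.
We therefore compare both sides of \eqref{eq:budget} with $Y_{u,e}+Y_{v,e}$.

\begin{lemma}
\label{lem:slack}
For every edge $e$ and each end $u$ of $e$, we have $q_{u,e}\ge\frac12+\frac5{12}Y_{u,e}$.
\end{lemma}

\begin{proof}
Let $s_1,s_2,s_3$ be the first three elementary symmetric polynomials in the numbers $p_f$, $f\in\delta(u)-e$.
Then $s_1\le\frac12$ and $3s_3\le s_1s_2\le\frac12s_2$.
The Bonferroni inequality $q_{u,e}\ge1-s_1+s_2-s_3$ gives
\[
q_{u,e}-\tfrac12\ge\bigl(\tfrac12-s_1\bigr)+\tfrac56s_2 .
\]
On the other hand, $Y_{u,e}=\frac12s_1-(s_1^2-2s_2)=s_1(\frac12-s_1)+2s_2$.
Compare the two expressions term by term.
\end{proof}

We now choose the order, so that vertices of high realized degree tend to come late.
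Put $k_v=|H\cap\delta(v)|-1$.
Given the weights, each contested vertex $v$ independently draws an exponential random variable of rate $k_v$, and $U$ is listed in decreasing order of the values drawn.
In any subset of $U$, the probability that $v$ comes last is then proportional to $k_v$.

For $P\in\PP$ with edges $e_1,\dots,e_L$ in order, define
\[
\theta_P=
\begin{cases}
\frac5{32}(r_{e_1}+r_{e_3}) & \text{if }L=3,\\[1mm]
\frac1L & \text{if }L\ge5.
\end{cases}
\]

\begin{lemma}
\label{lem:net}
For every $P\in\PP$, we have $\Ex[N_P\mid P\subseteq H]\le\theta_P$.
\end{lemma}

\begin{proof}
All probabilities in this proof are conditional on $P\subseteq H$.
Write $P=v_0\cdots v_L$, $k_i=k_{v_i}$, $K=k_0+k_L$ and $\rho=r_{e_1}+r_{e_L}$.
Then $\Ex K\le\rho\le1$, and $k_i\ge1$ for $0<i<L$.
Given $H$, the end $v_0$ is late with probability
\begin{equation}
\label{eq:late}
\frac{k_0}{k_0+k_1+\dots+k_{L-1}}\le\frac{k_0}{L}.
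\end{equation}
This includes the case $k_0=0$, and the symmetric statement holds for $v_L$.
Hence $\Ex N_P\le\Ex K/L\le1/L$, which settles the case $L\ge5$.

Let $L=3$, and let $T$ be the event that $k_1=k_2=1$.
Outside $T$, the denominator in \eqref{eq:late} is at least $4$ whenever $k_0\ge1$.
So $\Ex[N_P\mid H]\le K/4$ there.
On $T$, there are three possibilities.
\begin{enumerate}
\item[\textendash] Neither end is contested. Then $K=0$, the path is free, and $N_P=-1$.
\item[\textendash] Exactly one end is contested. Then $K\ge1$, and the path is free precisely when that end is late. So $N_P=0$.
\item[\textendash] Both ends are contested. Then $K\ge2$, and the path is free precisely when both ends are late. So $N_P$ is the indicator that the last of the four vertices is an end, and $\Ex[N_P\mid H]=K/(K+2)$.
\end{enumerate}
In each of them, $\Ex[N_P\mid H]\le\frac12\bigl(K-1-\mathbf{1}\{K=0\}\bigr)$.
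It follows that
\[
\Ex N_P\le\frac{\Ex K}4+\Pr(T)\left(\frac{\Ex[K\mid T]}4-\frac12-\frac{\Pr(K=0\mid T)}2\right).
\]
A given set of edges outside $P$ at one vertex is entirely unrealized with probability at least $\frac12$.
By independence, a union of two such sets is entirely unrealized with probability at least $\frac14$.
Thus $\Pr(T)\ge\frac14$.
Conditioning on $T$ only deletes certain edges, so $\Pr(K=0\mid T)\ge\frac14$ and $\Ex[K\mid T]\le\rho$.
The expression in parentheses is therefore at most $\frac\rho4-\frac58$, which is negative.
Hence
\[
\Ex N_P\le\frac\rho4+\frac14\Bigl(\frac\rho4-\frac58\Bigr)=\frac5{32}(2\rho-1)\le\frac5{32}\,\rho .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:count}
For every edge $e=uv$,
\[
\sum_{P\in\PP:\ e\in P}\theta_P\prod_{f\in P-e}p_f\le\frac{77}{192}\,(Y_{u,e}+Y_{v,e}).
\]
\end{lemma}

\begin{proof}
Put $Y=Y_{u,e}+Y_{v,e}$.
For $z\in\{u,v\}$, let $W_i(z)$ be the sum of $\prod_{f\in Q}p_f$ over the paths $Q$ of length $i$ that start at $z$ and do not use $e$.
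Extending such paths one edge at a time gives
\[
W_i(z)\le2^{-i}\quad(i\ge0),
\qquad
W_i(z)\le2^{2-i}\,Y_{z,e}\quad(i\ge2).
\]

The paths of length $3$ with middle edge $e$ contribute at most
\[
\frac5{32}\sum_{f\in\delta(u)-e}\ \sum_{f'\in\delta(v)-e}p_fp_{f'}(r_f+r_{f'})\le\frac5{64}Y .
\]
Those with end edge $e$ contribute at most $\frac5{32}(W_2(u)+W_2(v))\le\frac5{32}Y$.
So length $3$ contributes at most $\frac{15}{64}Y$.

Let $L\ge5$ and $i+j=L-1$.
One of $i,j$ is at least $2$, so
$W_i(u)W_j(v)+W_j(u)W_i(v)\le2^{3-L}Y$.
There are $L$ ordered pairs $(i,j)$.
Hence length $L$ contributes at most
\[
\frac1L\sum_{i+j=L-1}W_i(u)W_j(v)\le2^{2-L}Y .
\]
These bounds sum to $\frac16Y$ over $L=5,7,9,\dots$, and $\frac{15}{64}+\frac16=\frac{77}{192}$.
\end{proof}

\subsection{Forbidden structures}
\label{subsec:forbidden}

We now drop the bound on the expected degrees.
For an end $u$ of an edge $e$, let $M_{u,e}$ be the largest weight in $\delta(u)-e$, or zero if this set is empty.
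Call $e=uv$ \emph{dominant in expectation} if
\begin{equation}
\label{eq:dominant}
\Ex(w_e-M_{u,e})^++\Ex(w_e-M_{v,e})^+\ge\Ex w_e .
\end{equation}
For deterministic positive weights, \eqref{eq:dominant} says that $e$ is pendant or that $w_e\ge M_{u,e}+M_{v,e}$.
The latter is the dominant pair inequality of \cite{XF21}.
For weights in $\{0,1\}$, condition \eqref{eq:dominant} reads
\begin{equation}
\label{eq:dominant01}
q_{u,e}+q_{v,e}\ge1 .
\end{equation}
The next lemma adapts the argument of \cite[Lemma 2]{XF21}, with two stars in place of two three-vertex paths.

\begin{lemma}
\label{lem:necessary}
If $G$ is triangle-free and $\Gamma_G$ is population monotonic, then every edge is dominant in expectation.
\end{lemma}

\begin{proof}
Let $x$ be a PMAS, let $e=uv$, and let $S$ consist of $u$ and its neighbors.
Then $E[S]=\delta(u)$.
The members of $S-v$ together receive at least $\gamma(S-v)$ in $S$, so
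\[
x_{\{u,v\},v}\le x_{S,v}\le\gamma(S)-\gamma(S-v)=\Ex(w_e-M_{u,e})^+ .
\]
Likewise $x_{\{u,v\},u}\le\Ex(w_e-M_{v,e})^+$.
The two shares add up to $\Ex w_e$.
\end{proof}

\subsection{A sharp threshold for population monotonicity}
\label{subsec:threshold}

\begin{theorem}
\label{thm:main}
Every stochastic matching game in which all expected degrees are at most $1/2$ is population monotonic.
For every $c>1/2$, there is a stochastic matching game with all expected degrees at most $c$ that is not population monotonic.
\end{theorem}

\begin{proof}
Suppose that all expected degrees are at most $1/2$.
Use the random order of Subsection~\ref{subsec:estimates}, and put $t_P=\theta_P\,\Ex\,\omega(P)\ge0$.
We check the hypotheses of Lemma~\ref{lem:criterion}.

The number $\omega(P)$ depends only on the weights on $P$, and it vanishes unless $P\subseteq H$.
Conditional on $P\subseteq H$, these weights are independent of $H$ and the order, which together determine $N_P$.
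By Lemma~\ref{lem:net},
\[
\Ex[N_P\,\omega(P)]=\Ex[N_P\mid P\subseteq H]\cdot\Ex\,\omega(P)\le t_P .
\]
Next, fix an edge $e=uv$.
If $e\in P$, then $\omega(P)\le w_e\mathbf{1}\{P-e\subseteq H\}$, and so $\Ex\,\omega(P)\le\Ex w_e\prod_{f\in P-e}p_f$.
Lemmas~\ref{lem:count} and~\ref{lem:slack}, together with $\frac{77}{192}<\frac{80}{192}=\frac5{12}$, give
\[
\sum_{P\in\PP:\ e\in P}t_P
\le\frac5{12}(Y_{u,e}+Y_{v,e})\,\Ex w_e
\le(q_{u,e}+q_{v,e}-1)\,\Ex w_e .
\]
By \eqref{eq:tax}, this is \eqref{eq:budget}.
Hence $\Gamma_G$ has a PMAS.

For the second statement, choose $0<\varepsilon<\frac12$ with $\frac12+2\varepsilon\le c$.
Take the path with edges $12,23,34$ and weights in $\{0,1\}$, where $p_{12}=p_{34}=\frac12+\varepsilon$ and $p_{23}=\varepsilon$.
All expected degrees are at most $c$.
For the edge $23$, the left side of \eqref{eq:dominant01} equals $1-2\varepsilon$.
By Lemma~\ref{lem:necessary}, there is no PMAS.
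\end{proof}

The proof shows that $\Ex\,\nu$ is shareable.
So under the same hypothesis, the payoffs can be chosen so that nobody loses when any further edge of $G$ becomes usable.

\begin{corollary}
\label{cor:uniform}
Let $G$ have maximum degree $\Delta\ge2$ and fixed positive weights, and let each edge be available independently with probability $p$.
If $p\le1/(2\Delta)$, then the resulting game is population monotonic.
If $G$ is triangle-free and $\Delta$-regular, the weights are equal, and $p>1-2^{-1/(\Delta-1)}$, then it is not.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}.
In the second, $2(1-p)^{\Delta-1}<1$, so \eqref{eq:dominant01} fails and Lemma~\ref{lem:necessary} applies.
\end{proof}

Since $1-2^{-1/(\Delta-1)}<(\ln2)/(\Delta-1)$, both bounds have order $1/\Delta$.
The method also applies to the reliability model of \cite{BMFT11}, in which players fail instead of edges.

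\begin{proposition}
\label{prop:players}
Let $G$ have fixed positive weights, and let each player $v$ survive independently with probability $\pi_v$.
Let a coalition earn the expected maximum weight of a matching among its survivors.
If $\sum_{u:\,uv\in E}\pi_u\le1/3$ for every $v$, then this game is population monotonic.
\end{proposition}

\begin{proof}
Let $w_e$ be the fixed weight of $e$ if both its ends survive, and zero otherwise.
Given that both ends survive, each is contested with probability at most $\frac13$.
So $\Ex[(1-b_e)w_e]\ge\frac13\Ex w_e$.

Order $U$ uniformly at random.
Given the weights, each end of a realized path $P\in\PP$ of length $L$ is late with probability at most $1/L$.
We may therefore take $t_P=\frac2L\Ex\,\omega(P)$.
For $e\in P$, the number $\Ex\,\omega(P)$ is at most $\Ex w_e$ times the product of $\pi_z$ over the $L-1$ vertices $z$ of $P$ outside $e$.
Summing over the $L$ positions of $e$, these products total at most $L\,3^{1-L}$ over the paths of length $L$ through $e$.
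Hence
\[
\sum_{P\in\PP:\ e\in P}t_P\le\sum_{L=3,5,\dots}2\cdot3^{1-L}\,\Ex w_e=\tfrac14\,\Ex w_e ,
\]
and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{A complete characterization for two classes}
\label{subsec:exact}

A \emph{double-star tree} is a tree with an edge $uv$ such that every edge contains $u$ or $v$.
The following theorem needs no bound on the expected degrees.

\begin{theorem}
\label{thm:exact}
Let $\Gamma_G$ be a stochastic matching game such that either
\begin{enumerate}[label=\emph{(\roman*)}]
\item $G$ is a double-star tree, or
\item $G$ is complete bipartite and the weights are identically distributed.
\end{enumerate}
Then $\Gamma_G$ is population monotonic if and only if every edge is dominant in expectation.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$.
This is Lemma~\ref{lem:necessary}.

$(\Longleftarrow)$, case (i).
Let $e=uv$ be an edge that meets all others.
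By \eqref{eq:dominant}, we can write $\Ex w_e=\alpha+\beta$ with $\alpha\le\Ex(w_e-M_{u,e})^+$ and $\beta\le\Ex(w_e-M_{v,e})^+$.
For $F\subseteq E$, put $b=w_e\chi_e(F)$.
Let $a$ and $c$ be the largest weights in $F-e$ at $u$ and at $v$, respectively, with value zero if there is no such edge.
Then $\nu(F)=\max\{b,a+c\}$.
By Lemma~\ref{lem:P4}, $\Ex\,\nu=h_u+h_v$, where
\[
h_u(F)=\Ex\max\{a,b\}-\alpha\chi_e(F)+\Ex\,\varphi(a,b,c),
\qquad
h_v(F)=\Ex\max\{b,c\}-\beta\chi_e(F).
\]
Each function vanishes when $F$ has no edge at its vertex.
Adding an edge other than $e$ decreases no term.
Adding $e$ raises $\Ex\max\{a,b\}$ by $\Ex(w_e-a)^+\ge\alpha$, raises $\Ex\max\{b,c\}$ by at least $\beta$, and does not decrease $\varphi$.
So $\Ex\,\nu$ is shareable.

$(\Longleftarrow)$, case (ii).
Let the sides of $G$ be $I$ and $J$, with $|I|=m$ and $|J|=n$.
Let $\mu_k$ be the expected maximum of $k$ independent weights, with $\mu_0=0$.
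The increment $\mu_k-\mu_{k-1}$ is the expected excess of one weight over the maximum of $k-1$ others, so it is nonincreasing in $k$.
Condition \eqref{eq:dominant} becomes
\begin{equation}
\label{eq:Kmn}
(\mu_m-\mu_{m-1})+(\mu_n-\mu_{n-1})\ge\mu_1 .
\end{equation}
Write $\mu_1=\alpha+\beta$ with $\alpha\le\mu_n-\mu_{n-1}$ and $\beta\le\mu_m-\mu_{m-1}$.
Let $\gamma(a,b)$ be the profit of a coalition $S$ with $a$ members in $I$ and $b$ members in $J$, and put
\[
R(a,b)=\gamma(a,b)-a\mu_b-b\mu_a+ab\mu_1 .
\]
Note that $R(a,b)=0$ if $\min\{a,b\}\le1$.
Define
\[
x_{S,i}=\mu_b-b\alpha+\frac{R(a,b)}a\quad(i\in S\cap I),
\qquad
x_{S,j}=\mu_a-a\beta\quad(j\in S\cap J).
\]
This scheme is efficient.
The terms $\mu_b-b\alpha$ and $\mu_a-a\beta$ are nondecreasing for $b\le n$ and $a\le m$.
It suffices to prove that $R(a,b)/a$ is nondecreasing in $a\ge1$.
Indeed, by symmetry $R(a,b)/b$ is then nondecreasing in $b\ge1$, so $R$ is nonnegative and nondecreasing in $b$.

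For $a\ge2$, the inequality $R(a,b)/a\ge R(a-1,b)/(a-1)$ rearranges to
\begin{equation}
\label{eq:average}
a\bigl(\gamma(a,b)-\gamma(a-1,b)\bigr)+b\bigl(\mu_a-a(\mu_a-\mu_{a-1})\bigr)\ge\gamma(a,b).
\end{equation}
Fix the weights.
For $i\in S\cap I$, let $d_i=\nu(E[S])-\nu(E[S-i])\ge0$.
For $j\in S\cap J$, let $s_j\ge0$ be the second largest of the $a$ weights at $j$ in $E[S]$, counted with multiplicity.
The sum of the $a$ maxima obtained by omitting one of these weights is $s_j$ plus $a-1$ times the largest weight.
So $\Ex s_j=a\mu_{a-1}-(a-1)\mu_a$, and the left side of \eqref{eq:average} equals $\Ex\bigl[\sum_id_i+\sum_js_j\bigr]$.

We claim that $d_i+s_j\ge w_{ij}$ for every edge $ij$ of $E[S]$.
This is clear if $w_{ij}\le s_j$.
Otherwise, all other edges of $E[S]$ at $j$ have weight at most $s_j$.
Take an optimal matching of $S-i$, remove its edge at $j$ if there is one, and add $ij$.
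This gives $d_i\ge w_{ij}-s_j$, as claimed.
Summing the claim over an optimal matching of $S$ and taking expectations proves \eqref{eq:average}.
\end{proof}

For weights in $\{0,1\}$ with a common probability $p$, the game on $K_{m,n}$ is thus population monotonic exactly when
\[
(1-p)^{m-1}+(1-p)^{n-1}\ge1 .
\]
In particular, the second bound in Corollary~\ref{cor:uniform} is the exact threshold for $K_{\Delta,\Delta}$.
For identically distributed exponential weights, \eqref{eq:Kmn} reads $1/m+1/n\ge1$.
So $K_{2,2}$ with such weights is population monotonic, although almost surely the realized game is not \cite{Spru90}.

\section{Discussion}
\label{sec:discussion}

The characterization of Xiao and Fang \cite{XF21} confines population monotonic matching games to disjoint unions of double-stars.
With independent random weights and expected degrees at most $1/2$, no restriction on the graph remains, and $1/2$ is the largest constant for which this is true.

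Several questions are left open.
The example showing sharpness uses unequal probabilities.
When all edges have the same probability $p$, Corollary~\ref{cor:uniform} places the worst-case threshold for $p\Delta$ between $1/2$ and $\ln2+o(1)$ as $\Delta\to\infty$, and we have not closed this gap.
We also do not know whether dominance in expectation is sufficient on all triangle-free graphs, or even on all trees.
The constant $1/3$ in Proposition~\ref{prop:players} is not optimized.
Finally, our schemes are defined through expectations, and we have not studied the complexity of evaluating them.

\end{document}
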